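# A Short Proof of the Round Bound for the Hybrid Bellman-Ford-Dijkstra Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman-Ford-Dijkstra algorithm of Dinitz and Itzhak repeats Dijkstra's algorithm on a digraph with arbitrary real edge costs, keeping the labels from one round to the next. Their theorem says that $k+2$ rounds suffice if no negative cycle is reachable from the source and every reachable vertex has a cheapest path with at most $k$ negative edges, not counting its first and last edges. A reachable negative cycle is reported.

We give a short, self-contained proof of this theorem, including its version for the practical variant of the algorithm. The proof follows one marker along a cheapest path. A single inequality shows that in every round the marker either reaches the end of the path or crosses one of the counted negative edges.

## 1 Introduction

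The two classic cheapest path algorithms come with two classic proofs [3, Chapter 24]. For Bellman-Ford, one fixes a cheapest path and observes that each round makes progress along it. For Dijkstra, one compares the vertex being picked with the first unfinished vertex of a cheapest path. This paper combines these two ideas into a one-paragraph argument for the hybrid of the two algorithms.

Throughout, $G=(V,E,c)$ is a finite digraph with real edge costs, and $s$ is the source. "Reachable" means reachable from $s$. Paths are simple, while walks may repeat vertices. An edge of a path is *inner* if it is neither the first nor the last one.

The hybrid, called BFD, is due to Dinitz and Itzhak [4]. Their proof of its round bound [4, Proposition 2.2 and Theorem 2.3] consists of two nested inductions. The outer one is on the number of negative edges of a path. The inner one establishes the order in which the vertices of its final segment are scanned. That order can fail on edges of zero cost, which need a separate argument. The proof is then adjusted once more for the practical variant BFD-p.

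The later analyses known to us concern a two-phase variant, also introduced in [4], which alternates Dijkstra on the non-negative edges with a Bellman-Ford pass. Proofs are given by Bernstein, Nanongkai and Wulff-Nilsen [1] and by Bringmann, Cassis and Fischer [2]; see also [5, 8]. They use induction over the rounds, treat each phase separately, and appeal to the standard analysis of Dijkstra within the induction. Fischer et al. [6, Lemma 2.6] avoid the hybrid by solving one non-negative instance on a layered graph. These arguments do not cover BFD itself, in which negative edges are relaxed *during* the Dijkstra pass and affect its order. Even the bounds differ. On a two-edge path with costs $-1,1$, BFD finds all costs in the first round, whereas the two-phase variant needs a second.

Our proof replaces the inductions by a count. Call a vertex settled once it has been scanned *with its correct label*, in whichever round, and watch the first unsettled vertex of a cheapest path. The textbook inequality, which gives a contradiction when costs are non-negative, now locates a negative edge that this marker crosses in the current round. No edge is crossed twice, and the bound follows. We establish no scanning order, make no special case of zero costs or ties, and do not assume the correctness of Dijkstra's algorithm.

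The contribution is this argument, Proposition 2.2. The other ingredients are known, and are proved here to make the paper self-contained. Fact 2.1 and the negative cycle test are standard, and the argument for the cheapest path tree in Section 3 is that of [4].

## 2 The Hybrid Algorithm and Its Round Bound

### 2.1 Algorithm

Each vertex $v$ has a label $d(v)$ and a back-pointer $\pi(v)$. A *round* is one execution of *Dijkstra_scan*. Ties are broken arbitrarily.

```
Relax(u, v)
    if d(u) + c(u, v) < d(v)
        d(v) ← d(u) + c(u, v);  π(v) ← u

Dijkstra_scan
    S ← ∅
    while some vertex outside S has a finite label
        pick u outside S with the least label, and add it to S
        for each edge (u, v): Relax(u, v)          /* the scan of u */

BFD(G, s)
    d(v) ← ∞ and π(v) ← nil for all v;  d(s) ← 0
    repeat max(2, |V| − 1) times
        Dijkstra_scan
        if no label changed in this round, return (d, π)
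    report a reachable negative cycle
```

The limit of $|V|-1$ rounds is the one used in the proof and the tightness example of [4]; the loop counter printed there stops too early. Taking the maximum with 2 matters only for $|V|\le 2$.

Call a vertex $u$ *idle* if it has been scanned and its label has not changed since its latest scan began. The practical variant BFD-p omits the scan of a picked vertex if it is idle. Since labels never increase, every edge $(u,v)$ leaving an idle vertex still satisfies $d(v)\le d(u)+c(u,v)$, so the omitted scan would change nothing. Thus BFD-p passes through the same states as BFD, and it is enough to analyze BFD.

### 2.2 Analysis

Suppose that no negative cycle is reachable. Let $opt(v)$ be the cost of a cheapest path from $s$ to $v$, or $\infty$ if $v$ is unreachable. Let $neg(P)$ be the number of negative inner edges of a path $P$. For a reachable $v\ne s$, let $neg(v)$ be the least $neg(P)$ over the cheapest paths from $s$ to $v$, and put $neg(s)=-1$. The maximum of $neg(v)$ over the reachable vertices is denoted by $neg(G,s)$. Allowing walks would give the same values, since deleting a cycle from a walk starting at $s$ increases neither its cost nor its number of negative inner edges.

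A reachable vertex $v$ is *exact* when $d(v)=opt(v)$. The source is exact from the start.

**Fact 2.1** *Suppose that no negative cycle is reachable.*

1. *At all times, $d(v)\ge opt(v)$ for every $v$. Hence the label and back-pointer of an exact vertex never change.*
2. *Every edge $(u,v)$ of a cheapest path from $s$ satisfies $opt(v)=opt(u)+c(u,v)$. Hence, if $u$ is scanned while exact, then $v$ is exact afterwards.*

**Proof:** Every finite label $d(v)$ is the cost of a walk from $s$ to $v$, and labels never increase. This gives item 1. A prefix of a cheapest path is cheapest, since otherwise replacing it would give a cheaper walk. This gives item 2. □

A vertex is *settled* once it has been scanned while exact, in the current round or an earlier one. Fix a cheapest path $P$ from $s$ to $v$. At any moment between scans, the *front* is the first unsettled vertex of $P$, or $v$ if there is none. The front moves only forward, and it leaves a vertex only through a scan of that vertex. Moreover, *the front is always exact*, because it is either $s$ or the successor on $P$ of a settled vertex.

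**Proposition 2.2** *Suppose that no negative cycle is reachable, and let $P$ be a cheapest path from $s$ to $v$. In every round that ends with the front short of $v$, the front crosses a negative inner edge of $P$. Hence $v$ is exact after $neg(P)+1$ rounds.*

**Proof:** Let a round end with the front at $w\ne v$. The label of $w$ is finite, so $w$ was picked in this round. It is unsettled, so it was not exact when picked. Consider the moment of that pick, and let $x$ be the front at that moment. Since $x$ is exact and $w$ is not, $x\neq w$, and the front moves from $x$ to $w$ during the rest of the round. In particular, $x$ is still to be scanned in this round, so $x\notin S$. As $w$ has the least label outside $S$,

$$opt(x)=d(x)\ \ge\ d(w)\ >\ opt(w). \tag{1}$$

Thus the part of $P$ from $x$ to $w$, whose cost is $opt(w)-opt(x)$, contains a negative edge. This is not the last edge of $P$, since $w\ne v$. It is not the first one, since $s$ was already settled by the very first scan of the algorithm, and so $x\ne s$.

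The front crosses each edge at most once. Therefore, after $neg(P)+1$ rounds it is at $v$, and $v$ is exact. □

**Theorem 2.3 (Dinitz and Itzhak [4])** *If no negative cycle is reachable from $s$, then BFD stops within $neg(G,s)+2$ rounds and returns $d=opt$ together with a cheapest path tree. Otherwise, it reports that such a cycle exists. The same is true of BFD-p.*

**Proof:** If a round changes no label, then it scans every vertex with a finite label to no effect, so

$$d(v)\le d(u)+c(u,v)\quad\text{for every edge $(u,v)$ with } d(u)<\infty. \tag{2}$$

In that case all reachable vertices have finite labels, and summing (2) around a reachable cycle shows that its cost is non-negative. Hence, if a negative cycle is reachable, every round changes a label, and BFD reports correctly.

Suppose now that no negative cycle is reachable, and let $k=neg(G,s)$. The labels of $s$ and of the unreachable vertices are always correct. By Proposition 2.2, all other labels are correct after $k+1$ rounds, so round $k+2$ changes nothing. This round is within the limit, since a path has at most $\max(0,|V|-3)$ inner edges. If BFD stops earlier, it returns the same labels, because by (2) further rounds could not change them. The back-pointers form a cheapest path tree by Proposition 3.1 below.

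The statement for BFD-p follows, since it passes through the same states as BFD. □

### 2.3 Running Time and Variants

This subsection is not needed for Theorem 2.3. A round inserts and extracts each vertex at most once, and decreases at most $|E|$ keys. Fibonacci heaps [7] support insertion and key decrease in $O(1)$ amortized time, and extraction in $O(\log|V|)$. So, as in [4], a round takes $O(|E|+|V|\log|V|)$ time. The proof also tolerates two natural changes to the queue.

*Keeping idle vertices out of the queue.* One may implement BFD-p so that it picks only among the non-idle vertices outside $S$ with finite labels, and ends the round when there are none. The scanning order may then differ from that of BFD, but Theorem 2.3 still holds. Indeed, an exact idle vertex is settled. In the proof of Proposition 2.2, $w$ at the end of the round and $x$ at the moment of the pick are exact and unsettled. So they are not idle at those times, and that proof applies unchanged. Inequality (2) also remains valid, since edges leaving idle vertices always satisfy it.

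*Picking an approximate minimum.* Fix $\delta\ge0$, and allow BFD to pick any vertex outside $S$ whose label exceeds the least one by at most $\delta$. Then (1) becomes $opt(w)-opt(x)<\delta$, so the part of $P$ from $x$ to $w$ contains an edge of cost less than $\delta$. Hence Theorem 2.3 holds for this rule, provided that $neg$ counts the inner edges of cost less than $\delta$.

## 3 The Cheapest Path Tree

It remains to check the back-pointers. The following argument, from [4, Section 3], does not depend on the order of relaxations.

**Proposition 3.1** *Suppose that no negative cycle is reachable. Once $d=opt$, the edges $(\pi(v),v)$, taken over all reachable $v\ne s$, form a cheapest path tree rooted at $s$.*

**Proof:** Let $v\ne s$ be reachable, and let *Relax*$(u,v)$ be the step that made $v$ exact. By Fact 2.1(1), this step set $\pi(v)=u$ permanently. Just before it,

$$opt(v)=d(u)+c(u,v)\ \ge\ opt(u)+c(u,v)\ \ge\ opt(v),$$

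so equality holds throughout. Thus $u$ was exact before $v$ was, and $c(u,v)=opt(v)-opt(u)$. Following back-pointers from $v$ therefore leads to vertices that became exact earlier and earlier, and must end at $s$. The edge costs along the resulting path telescope to $opt(v)$. □
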